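# WORST-CASE COVERAGE OF SIMULATION-BASED MULTIPLE COMPARISONS WITH A FIXED BATCH SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sets of similar-performing actions in a Markov decision process can be built from simultaneous confidence intervals whose critical value is a quantile of batch t-statistics. The existing analysis lets the batch size grow, while the published implementation fixes it and adds batches. This paper asks how much coverage survives in the second regime, for independent, identically distributed, unbiased outputs with finite variance. With $A$ actions, any batch size of at least two, and any significance level $\alpha\le 0.01$, the worst limiting coverage is exactly $(2\Phi(1)-1)^{A-1}\approx 0.683^{A-1}$. At $\alpha=0.05$, it lies between $0.382^{A-1}$ and that value. The lower bounds come from a new inequality that needs neither symmetry nor moments: Student's and Welch's statistics have absolute value at least one with probability above 1%, whatever the distributions, sample sizes, and hypothesized mean. The threshold one cannot be increased.

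## 1 INTRODUCTION

A Markov decision process (MDP) model often serves as advice to a person, who may want several defensible options at each state. Marrero (2022) supplies them through simulation-based multiple comparisons with a control (SBMCC). The algorithm splits the simulation output into $B$ batches of size $K$ and computes the largest absolute Welch statistic in each batch. An empirical quantile of these maxima becomes the critical value for the whole sample.

The coverage of SBMCC was analyzed as $B$ and $K$ both tend to infinity. Its hypertension case study, however, fixes $K$ through Hoeffding's inequality and then increases $B$ until the interval widths settle. The critical value then estimates a quantile for samples of size $K$, while the statistic to which it is applied becomes normal. It is natural to ask whether this mismatch can destroy all coverage, or whether a fixed amount must remain.

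The calibration in SBMCC is a form of subsampling (Politis and Romano 1994). Romano and Shaikh (2012) give conditions for the uniform validity of subsampling with growing subsamples, and Paul and Kuchibhotla (2026) bound its coverage with finitely many subsamples. He and Lam (2021) expand the coverage errors of batching methods for large batches. The present question needs something different: a lower bound on the quantiles of a t-statistic that holds for every distribution.

The closest results concern a single symmetric sample. In that case, Student's statistic reduces to a weighted sum of random signs (Efron 1969). Burkholder (1968) showed that such a sum reaches its standard deviation in absolute value with probability bounded away from zero. The constant was improved by Hitczenko and Kwapień (1994), Oleszkiewicz (1996), and Dvořák and Klein (2022). Hollom and Portier (2023) obtained its sharp value, $7/32$. Simulation outputs driven by rare adverse events are far from symmetric, so the reduction to signs does not apply to them. To my knowledge, no inequality at this threshold was known for general distributions.

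### 1.1 Contributions

1. **An anti-concentration inequality without symmetry.** I extend the Burkholder phenomenon, with a smaller constant, to any number of independent samples from arbitrary distributions. The threshold remains optimal.
2. **The exact worst-case limiting coverage of SBMCC for $\alpha\le0.01$.** Under the sampling assumptions of Section 2, it is positive and depends on neither $K$ nor $\alpha$. For $0.01<\alpha\le0.05$, I obtain bounds in general and the exact value for symmetric outputs with $K\ge6$.
3. **An explanation of the guarantee.** The worst-case coverage drops to zero if the comparisons are made one-sided, or if batches are standardized with the full-sample variance estimate.

### 1.2 Organization of the Paper

Section 2 describes the algorithm and the coverage criterion. Section 3 states the inequality, and Section 4 applies it to SBMCC. Section 5 constructs least favorable MDP models, and Section 6 concludes. All proofs are in Appendix A.

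## 2 OVERVIEW AND BACKGROUND

### 2.1 Markov Decision Process Outputs

Fix a policy $\pi$, a decision epoch $t$, and a state $s$. The notation is as follows:

- $a\in\{0,\dots,A-1\}$: action, where $A\ge2$ and $0$ denotes the control $\pi_t(s)$.
- $Q_a$: action value $Q_t^\pi(s,a)$.
- $B$ and $K\ge2$: number of batches and batch size.
- $\bar Q_a^b$ and $\bar\sigma_{a,b}^2$: sample mean and variance for action $a$ in batch $b$.
- $\hat Q_a$ and $\hat\zeta_a^2$: sample mean and variance of $\bar Q_a^1,\dots,\bar Q_a^B$.
- $\Phi$: standard normal cumulative distribution function.

All sample variances are the unbiased versions.

**Assumption 1** The observations are mutually independent, and those of action $a$ have a common distribution $F_a$.

**Assumption 2** Each $F_a$ has mean $Q_a$ and finite variance $\sigma_a^2$, with $\sigma_0^2+\sigma_a^2>0$ for $a\ge1$.

This is the sampling model used in the proofs of Marrero (2022). Independent and unbiased observations arise when complete episodes are simulated separately for each action, or when the next-epoch values are known. Any further error caused by estimating those values is outside the scope of this paper.

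### 2.2 Multiple Comparisons with a Control

For $a\ge1$, let $D_a^b:=\bar Q_0^b-\bar Q_a^b$, $\hat D_a:=\hat Q_0-\hat Q_a$, and $e_a^b:=[(\bar\sigma_{0,b}^2+\bar\sigma_{a,b}^2)/K]^{1/2}$. The batch and full-sample statistics are

$$\bar\psi_a^b:=\frac{D_a^b-\hat D_a}{e_a^b},\qquad \hat\psi_a:=\frac{\hat D_a-(Q_0-Q_a)}{\sqrt{(\hat\zeta_0^2+\hat\zeta_a^2)/B}}.$$

A statistic with a zero denominator is assigned the absolute value $+\infty$. SBMCC takes $\hat d$ to be the $\lceil(1-\alpha)B\rceil$-th smallest of the $B$ values $\max_{a\ge1}|\bar\psi_a^b|$. Its intervals cover all the differences $Q_0-Q_a$ when $\max_{a\ge1}|\hat\psi_a|\le\hat d$. The set of $\alpha$-nonsignificant actions consists of the control and every alternative whose interval contains zero.

### 2.3 Worst-Case Limiting Coverage

**Definition 1** The *worst-case limiting coverage* of SBMCC is

$$C(K,A,\alpha):=\inf_{F_0,\dots,F_{A-1}}\ \liminf_{B\to\infty}\ \mathbb P\Big(\max_{a\ge1}|\hat\psi_a|\le\hat d\Big),$$

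where the infimum is taken under Assumptions 1 and 2.

The model is chosen first, and the simulation budget then grows without bound. The criterion therefore measures the error that additional batches cannot remove. It differs from uniform validity at a fixed budget, which Bahadur and Savage (1956) ruled out for informative intervals over unrestricted distributions.

## 3 ANTI-CONCENTRATION OF STUDENTIZED MEANS

The following theorem says that an error bar of one standard error cannot contain any fixed number in its interior with probability 99%.

**Theorem 1** Consider $J\ge1$ independent samples. Sample $j$ consists of $n_j\ge2$ independent and identically distributed (iid) real random variables, with sample mean $\bar Y_j$ and sample variance $\bar\sigma_j^2$. For real weights $\beta_j$, set

$$D:=\sum_{j=1}^J\beta_j\bar Y_j,\qquad e:=\Big(\sum_{j=1}^J\beta_j^2\bar\sigma_j^2/n_j\Big)^{1/2}.$$

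Then, for every $\mu\in\mathbb R$,

$$\mathbb P(|D-\mu|\ge e)\ge0.0102\qquad\text{and}\qquad\mathbb P(|D-\mu|\ge e/2)\ge0.0505.$$

No moments are assumed. The example in Section 5.1 shows that no positive bound holds with $\theta e$ in place of $e$ for any $\theta>1$, even for one sample of a fixed size. Identical distributions within samples are also needed, as the deterministic sample $(1,-1)$ with $\mu=0$ shows. The constant $0.0102$ is not claimed to be optimal. A sample of six random signs shows that it cannot exceed $7/32$.

The threshold one enters through monotonicity. For nonnegative weights and $\theta\le1$, both endpoints $D\pm\theta e$ are nondecreasing in every observation, a form of the inequality of Samuelson (1968). To show that the lower endpoint can be large, the proof clips the high observations, which monotonicity permits. It removes the very low observations by a change of measure of bounded cost. The upper endpoint is treated in the opposite way, and the unknown $\mu$ cancels when the two estimates are added.

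The clipping levels are chosen as in Proposal 2 of Huber (1964). A clipped linear change of measure was used by Dang et al. (2023) to prove lower bounds for mean estimation.

## 4 ANALYSIS OF THE SBMCC ALGORITHM WITH A FIXED BATCH SIZE

Theorem 1 holds for every $\mu$, so it can accommodate the random centering at $\hat D_a$. This gives a finite-sample lower bound on the critical value.

**Proposition 1** Let $(\theta,c)$ be $(1,\,0.0102)$ or $(1/2,\,0.0505)$, and let $\alpha<c$. Under Assumption 1, for all $K\ge2$ and $B\ge2$,

$$\mathbb P(\hat d<\theta)\le4\exp\{-B(c-\alpha)^2/2\}.$$

The bound does not depend on the output distributions. It thus also holds, by conditioning, when all batches share independently simulated estimates of the next-epoch values. The next theorem converts it into a statement about coverage.

**Theorem 2** Let $K\ge2$ and $A\ge2$.

(a) For every $\alpha\in(0,1)$, $C(K,A,\alpha)\le(2\Phi(1)-1)^{A-1}$.

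(b) For $\alpha\le0.01$,
$$C(K,A,\alpha)=(2\Phi(1)-1)^{A-1}.$$

(c) For $\alpha\le0.05$, $C(K,A,\alpha)\ge(2\Phi(1/2)-1)^{A-1}$.

(d) For $\alpha\le0.05$ and $K\ge6$, the infimum in Definition 1 over distributions that are symmetric about their means equals $(2\Phi(1)-1)^{A-1}$.

With one alternative, a nominal 99% interval therefore has limiting coverage above 68.2% in every model satisfying the assumptions. Neither a larger fixed batch size nor a higher nominal level improves this guarantee.

## 5 CASE STUDY: LEAST FAVORABLE MDP MODELS

The models in this section have one state, one decision epoch, and zero terminal reward. Rewards lie in $[0,1]$ and are functions of a disturbance $\omega$ that is uniform on $[0,1]$. A batch size chosen from the reward range by Hoeffding's inequality is thus the same for all of them.

### 5.1 Approaching the Worst Case

For odd $M$, let the control pay $1/2$ and let every alternative pay

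$$r(\omega)=\tfrac12\big[1+(2\omega-1)^M\big].\tag{1}$$

All actions have value $1/2$. For large $M$, one observation dominates each batch and pushes its t-statistic toward $\pm1$. This effect is familiar from heavy-tailed samples (Logan et al. 1973).

**Proposition 2** Fix $K\ge2$, $A\ge2$, $\alpha\in(0,1)$, and $\varepsilon>0$. For every sufficiently large odd $M$, model (1) satisfies $|\hat d-1|<\varepsilon$ for all large $B$, almost surely (a.s.).

Consider $A=21$ and $\alpha=0.05$, the values used by Marrero (2022). For large $M$ and then large $B$, each alternative in model (1) is discarded with probability close to 31.7%, although it is exactly as good as the control. All 21 actions are retained with probability below $0.0005$.

This is a worst-case statement, and it does not show that the hypertension model is affected. It is also consistent with correct coverage when $K\to\infty$ in a fixed model.

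### 5.2 Insights from Two Variations

The two-sided algorithm grew out of a one-sided procedure (Marrero et al. 2021). Both its absolute values and its batch-specific variances are needed for a positive guarantee.

**Proposition 3** For all $K\ge2$, $A\ge2$, and $\alpha\in(0,1)$, each of the following changes makes the worst-case limiting coverage zero:

(a) removing the absolute values from the definition of $\hat d$ and from the coverage event;

(b) replacing $e_a^b$ with $(\hat\zeta_0^2+\hat\zeta_a^2)^{1/2}$ in $\bar\psi_a^b$.

## 6 CONCLUSIONS

This paper determined what SBMCC guarantees for iid unbiased outputs when only the number of batches grows. For $\alpha\le0.01$, its worst limiting coverage equals that of $A-1$ independent error bars of one standard error. The reason is an anti-concentration property of t-statistics that holds for all distributions.

Nominal coverage is easy to restore in this regime. Replace $\hat d$ with $\max\{\hat d,z\}$, where $(2\Phi(z)-1)^{A-1}=1-\alpha$. By inequality (6) below, the limiting coverage is then at least $1-\alpha$ for every fixed $K$.

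One gap remains. I have not determined the exact worst case at $\alpha=0.05$ for asymmetric outputs. The best constant in the first inequality of Theorem 1 lies between $0.0102$ and $7/32$, and any value above $0.05$ would extend Theorem 2(b) to that level.

## A PROOF OF ANALYTICAL RESULTS

For an array $x=(x_{ji}:j\le J,\ i\le n_j)$, define

$$S(x):=\sum_{j,i}x_{ji},\qquad V(x):=\Big(\sum_j\frac1{n_j-1}\sum_{i<l}(x_{ji}-x_{jl})^2\Big)^{1/2}.$$

The function $V$ is a seminorm that equals one on each coordinate unit vector. Raising one coordinate by $\delta$ therefore changes $V$ by at most $\delta$. Hence,

$$S-\theta V\ \text{ and }\ S+\theta V\ \text{ are nondecreasing in every coordinate for }0\le\theta\le1.\tag{2}$$

Also, $V$ is unchanged when a constant is added to all the entries of one sample. Write $\operatorname{clip}(x):=\max\{-1,\min\{1,x\}\}$. Two lemmas prepare the proof of Theorem 1.

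**Lemma 1** Let $X_1,\dots,X_J$ have bounded and everywhere positive densities, and let $0<\lambda<\sum_jn_j$. There are $\tau>0$ and $m_1,\dots,m_J\in\mathbb R$ such that $H_j:=\operatorname{clip}((X_j-m_j)/\tau)$ satisfies $\mathbb EH_j=0$ for all $j$ and $\sum_jn_j\mathbb EH_j^2=\lambda$.

*Proof.* The function $\mathbb E\operatorname{clip}((X_j-m)/\tau)$ is jointly continuous in $(m,\tau)$ and decreases strictly from $1$ to $-1$ in $m$. It has a unique zero $m_j(\tau)$, which is continuous in $\tau$.

As $\tau\to0$, the bounded density gives $\mathbb P(|X_j-m_j(\tau)|<\tau)\to0$, so $\mathbb EH_j^2\to1$. As $\tau\to\infty$, $\mathbb E\operatorname{clip}(X_j/\tau\pm\varepsilon)\to\pm\varepsilon$ for each $\varepsilon\in(0,1)$. Thus $m_j(\tau)/\tau\to0$ and $\mathbb EH_j^2\to0$. The intermediate value theorem completes the proof. □

**Lemma 2** Let $H=(H_{ji})$ have independent, mean-zero entries in $[-1,1]$, identically distributed within each sample, with $\sum_{j,i}\mathbb EH_{ji}^2=\lambda$. Let $\mathbb P_\pm$ be the probability measures with densities $\Lambda_\pm:=\prod_{j,i}(1\pm H_{ji})$. For $0<\kappa\le1/4$, set $Z_\pm:=\pm S(H)-\kappa V(H)^2$. Then

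$$\mathbb E_+Z_++\mathbb E_-Z_-\ge2\lambda(1-\kappa),\qquad \operatorname{Var}_+Z_++\operatorname{Var}_-Z_-\le2.03\lambda.$$

*Proof.* The entries remain independent under $\mathbb P_\pm$, so both claims are additive over samples. Consider one sample $H_1,\dots,H_n$. Let $v:=\mathbb EH_1^2\le1$ and $u:=\mathbb EH_1^4\ge v^2$.

Under $\mathbb P_\pm$, the variables $y_i:=\pm H_i-v$ are iid with mean zero. Denote their variance by $w_\pm$. Expanding $V^2$ gives

$$Z_\pm=nv+\sum_i(y_i-\kappa y_i^2)+\frac{2\kappa}{n-1}\sum_{i<l}y_iy_l.$$

All the summands are uncorrelated. Therefore, $\mathbb E_\pm Z_\pm=n(v-\kappa w_\pm)$ and

$$\frac{\operatorname{Var}_\pm Z_\pm}{n}=\mathbb E_\pm(y_1-\kappa y_1^2)^2+\Big(\frac2{n-1}-1\Big)\kappa^2w_\pm^2\le\mathbb E_\pm(y_1-\kappa y_1^2)^2+\kappa^2w_\pm^2.$$

Let $G$ be $H_1$ multiplied by an independent fair sign. The averaged moments $g_r:=(\mathbb E_+y_1^r+\mathbb E_-y_1^r)/2=\mathbb E[(1+G)(G-v)^r]$ are

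$$g_2=v-v^2,\qquad g_3=u-3v^2+2v^3,\qquad g_4=(1-4v)u+6v^3-3v^4.$$

In particular, $w_++w_-\le2v$. This proves the first claim and gives $w_+^2+w_-^2\le4v^2$. It follows that

$$\frac{\operatorname{Var}_+Z_++\operatorname{Var}_-Z_-}{2n}\le g_2-2\kappa g_3+\kappa^2g_4+2\kappa^2v^2.$$

The coefficient of $u$ on the right is negative, so replacing $u$ with $v^2$ yields the upper bound

$$v-v^2+4\kappa v^2(1-v)+\kappa^2v^2\big[(1-v)(1+3v)+2\big].$$

This expression is nondecreasing in $\kappa$. At $\kappa=1/4$, it is at most $v[1+v(3-14v)/16]\le(1+9/896)v\le1.015v$. □

**Proof of Theorem 1.** Multiply the observations of sample $j$ by $\beta_j/n_j$, and call the resulting array $X$. Then $D=S(X)$ and $e=V(X)$. Appending a sample of two zeros ensures that $\sum_jn_j\ge4$.

The set $\{|S-\mu|\ge\theta V\}$ is closed, so a lower bound on its probability passes to weak limits. After adding small independent normal noise, it suffices to treat entries with bounded, positive densities. In that case $V(X)>0$ a.s., and the events

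$$E_+:=\{S(X)-\theta V(X)\ge\mu\},\qquad E_-:=\{S(X)+\theta V(X)\le\mu\}$$

are a.s. disjoint. Take $(\theta,c,\lambda,\kappa)$ from either row of Table 1 below. Let $a_\pm:=\mathbb P(E_\pm)$, and suppose for a contradiction that $a_++a_-\le c$.

Choose $\tau$ and $m_j$ by Lemma 1, and set $H_{ji}:=\operatorname{clip}((X_{ji}-m_j)/\tau)$. Define $\Lambda_\pm$, $\mathbb P_\pm$, and $Z_\pm$ as in Lemma 2, and let $p_\pm:=\mathbb P_\pm(E_\pm)$.

*Step 1: the cost of the change of measure.* By independence,

$$\operatorname{Var}\Lambda_\pm=\prod_{j,i}(1+\mathbb EH_{ji}^2)-1\le\chi:=\exp(\lambda)-1.$$

Since $p_\pm-a_\pm=\operatorname{Cov}(\Lambda_\pm,\mathbf 1_{E_\pm})$, the Cauchy–Schwarz inequality gives

$$p_\pm\le\sqrt{a_\pm}\,\Big[\sqrt{a_\pm}+\sqrt{\chi(1-a_\pm)}\Big].$$

The bracket is increasing for $a_\pm\in[0,\exp(-\lambda)]$, and $c<\exp(-\lambda)$ in both rows. Consequently,

$$p_+^2+p_-^2\le R^2,\qquad\text{where }R:=c+\sqrt{\chi c(1-c)}<1.\tag{3}$$

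*Step 2: clipping.* Under $\mathbb P_+$, every $H_{ji}>-1$ a.s., so $X_{ji}\ge m_j+\tau H_{ji}$. By (2) and the inequality $\theta V\le\kappa V^2+\theta^2/(4\kappa)$,

$$S(X)-\theta V(X)\ge\sum_jn_jm_j+\tau[S(H)-\theta V(H)]\ge\sum_jn_jm_j+\tau\Big[Z_+-\frac{\theta^2}{4\kappa}\Big].$$

Under $\mathbb P_-$, every $H_{ji}<1$ a.s., so $X_{ji}\le m_j+\tau H_{ji}$. In the same way,

$$S(X)+\theta V(X)\le\sum_jn_jm_j-\tau\Big[Z_--\frac{\theta^2}{4\kappa}\Big].$$

With $\mu':=(\mu-\sum_jn_jm_j)/\tau$, these inequalities imply

$$p_\pm\ge\mathbb P_\pm\Big(Z_\pm\ge\pm\mu'+\frac{\theta^2}{4\kappa}\Big).\tag{4}$$

*Step 3: adding the two sides.* Let $\delta_\pm:=\mathbb E_\pm Z_\pm\mp\mu'-\theta^2/(4\kappa)$. If $\delta_\pm>0$, Cantelli's inequality and (4) give $p_\pm\ge\delta_\pm^2/(\delta_\pm^2+\operatorname{Var}_\pm Z_\pm)$. Whatever the sign of $\delta_\pm$, it follows that

$$\delta_\pm\le\Big(\operatorname{Var}_\pm Z_\pm\cdot\frac{p_\pm}{1-p_\pm}\Big)^{1/2}.$$

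By Lemma 2, $\delta_++\delta_-\ge\Delta:=2\lambda(1-\kappa)-\theta^2/(2\kappa)$, which is positive in both rows. Apply the Cauchy–Schwarz inequality and the variance bound of Lemma 2. Then use $p/(1-p)=p+p^2/(1-p)$ together with (3). The result is

$$\Delta^2\le2.03\lambda\Big(\frac{p_+}{1-p_+}+\frac{p_-}{1-p_-}\Big)\le2.03\lambda\Big(\sqrt2R+\frac{R^2}{1-R}\Big).\tag{5}$$

Table 1 shows that (5) fails in both rows. Hence $a_++a_->c$. □

Table 1: Constants in the proof of Theorem 1.

| $\theta$ | $c$ | $\lambda$ | $\kappa$ | $R$ | $\Delta$ | $\Delta^2$ | Right side of (5) |
|---|---|---|---|---|---|---|---|
| $1$ | $0.0102$ | $3$ | $1/4$ | $<0.450$ | $2.5$ | $6.25$ | $<6.12$ |
| $1/2$ | $0.0505$ | $1.6$ | $1/5$ | $<0.486$ | $1.935$ | $>3.74$ | $<3.73$ |

**Proof of Proposition 1.** Set $L_b:=D_1^b-\theta e_1^b$ and $U_b:=D_1^b+\theta e_1^b$ if $e_1^b>0$, and $L_b=U_b:=+\infty$ otherwise. For every $\mu\in\mathbb R$,

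$$\mathbf 1\{|D_1^b-\mu|<\theta e_1^b\}=\mathbf 1\{L_b<\mu\}-\mathbf 1\{U_b\le\mu\}.$$

By Theorem 1, this indicator has expectation at most $1-c$.

The empirical distribution function of $B$ iid variables deviates from the true one by $\varepsilon$ or more, in supremum norm, with probability at most $2\exp(-2B\varepsilon^2)$ (Massart 1990). Apply this to $(L_b)$ and $(U_b)$ with $\varepsilon=(c-\alpha)/2$. Outside an event of the stated probability, the average of the indicators is below $1-\alpha$ for all $\mu$ simultaneously.

Taking $\mu=\hat D_1$ shows that fewer than $(1-\alpha)B$ batches have $|\bar\psi_1^b|<\theta$. Therefore $\hat d\ge\theta$. □

**Proof of Proposition 2.** In model (1), $e_a^b>0$ a.s. and $Q_0-Q_a=0$. For one batch and one alternative, $|D_a^b|/e_a^b=|S(x)|/V(x)$, where $x_i=(2\omega_i-1)^M$. Divide $x$ by its entry of largest magnitude. As $M\to\infty$, the resulting vector converges a.s. to a coordinate unit vector, at which $S=V=1$. Hence $\max_a|D_a^b|/e_a^b\to1$ a.s.

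For large $M$, this maximum lies in $(1-\varepsilon,1+\varepsilon)$ with probability above $\max\{\alpha,1-\alpha\}$. Fix such an $M$. By continuity, there is $\eta>0$ such that the event

$$\Big\{\max_a|D_a^b-\mu_a|/e_a^b\in(1-\varepsilon,1+\varepsilon)\ \text{ whenever }\max_a|\mu_a|\le\eta\Big\}$$

also has probability above $\max\{\alpha,1-\alpha\}$. By the strong law of large numbers, the fraction of batches in this event eventually exceeds that level, and $\max_a|\hat D_a|\le\eta$ eventually. Then $\hat d\in(1-\varepsilon,1+\varepsilon)$. □

Part (d) of Theorem 2 uses the following result of Hollom and Portier (2023). For real numbers $x_i$ and independent fair signs $\epsilon_i$, the probability $\mathbb P(|\sum_i\epsilon_ix_i|\ge y\|x\|_2)$ is at least $7/32$, $3/8$, and $1/2$ for $y=1$, $1/\sqrt3$, and $1/\sqrt7$, respectively.

**Lemma 3** If $F_0$ and $F_1$ are symmetric about their means and $K\ge6$, then $\mathbb P(|D_1^b-(Q_0-Q_1)|\ge e_1^b)\ge7/128$.

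*Proof.* Center both samples at their true means, negate the second, and condition on all absolute values. The sample sums $S_0$ and $S_1$ are then independent sums of random signs, with coefficient norms $W_0$ and $W_1$. Expanding the sample variances shows that the event in question is

$$S_0^2+S_1^2+2(1-1/K)S_0S_1\ge W_0^2+W_1^2.$$

Here $2(1-1/K)\ge5/3$. Given $|S_0|$ and $|S_1|$, the product $S_0S_1$ is nonnegative with probability at least $1/2$. Assume without loss of generality that $W_0\ge W_1$.

If $W_0\ge1.4W_1$, it suffices that $|S_0|\ge W_0$, $|S_1|\ge W_1/\sqrt7$, and $S_0S_1\ge0$, because $\frac17+\frac53\cdot\frac{1.4}{\sqrt7}>1$. This has probability at least $\frac7{32}\cdot\frac12\cdot\frac12=\frac7{128}$.

If $W_0<1.4W_1$, it suffices that $S_0S_1\ge0$, that $|S_j|\ge W_j/\sqrt3$ for both $j$, and that $|S_j|\ge W_j$ for at least one $j$. This is because $\frac13+\frac53\cdot\frac1{1.4\sqrt3}>1$. The probability is at least $\frac12[2\cdot\frac7{32}\cdot\frac38-(\frac7{32})^2]=\frac{119}{2048}>\frac7{128}$. □

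**Proof of Theorem 2.** By the central limit theorem and the strong law applied to the batch means, $(\hat\psi_a)_{a\ge1}$ converges in distribution to a centered normal vector with unit variances. The probability that such a vector lies in a symmetric rectangle is at least the product of the marginal probabilities (Šidák 1967). Thus, for $\theta>0$,

$$\lim_{B\to\infty}\mathbb P\Big(\max_{a\ge1}|\hat\psi_a|\le\theta\Big)\ge(2\Phi(\theta)-1)^{A-1}.\tag{6}$$

The coverage is at least $\mathbb P(\max_a|\hat\psi_a|\le\theta)-\mathbb P(\hat d<\theta)$. Proposition 1 and (6) therefore prove (c) and the lower bound in (b).

In model (1), the control is deterministic, so the $\hat\psi_a$ are independent and (6) is an equality. By Proposition 2, the limiting coverage is at most $(2\Phi(1+\varepsilon)-1)^{A-1}$ for large $M$. Letting $\varepsilon\to0$ proves (a) and completes (b). Since model (1) is symmetric, it also gives the upper bound in (d).

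For the lower bound in (d), fix $\theta<1$. As $7/128>0.05$, Lemma 3 provides $\eta>0$ such that

$$\mathbb P\big(e_1^b=0\ \text{ or }\ |D_1^b-(Q_0-Q_1)|\ge\theta e_1^b+\eta\big)>\alpha.$$

By the strong law, eventually more than $\alpha B$ batches belong to this event and $|\hat D_1-(Q_0-Q_1)|\le\eta$. Then $\hat d\ge\theta$. Apply (6) and let $\theta\to1$. □

**Proof of Proposition 3.** Let the control pay $M/(M+1)$ and let each alternative pay $1-\omega^M$, so that all actions are tied. Since $M\omega^M\to0$ a.s. as $M\to\infty$, it holds that $(M+1)D_a^b\to-1$ and $(M+1)e_a^b\to0$ a.s.

For (a), it follows that $\max_aD_a^b/e_a^b\to-\infty$ a.s. Given any $x\in\mathbb R$, the argument of Proposition 2 shows that, for large $M$, $\hat d<x$ eventually. The limiting coverage is then at most $\Phi(x)$. Let $x\to-\infty$.

For (b), the new denominator converges a.s. to $\sigma_a/\sqrt K$ as $B\to\infty$, where $\sigma_a^2=(2M+1)^{-1}-(M+1)^{-2}$. As $M\to\infty$, $\max_a\sqrt K|D_a^b|/\sigma_a\to0$ a.s. Repeat the same argument, now using continuity in both the centering and the denominator. For any $x>0$ and large $M$, it gives $\hat d<x$ eventually. The limiting coverage is then at most $2\Phi(x)-1$. Let $x\to0$. □
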